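# The Complexity of a Lot-Sizing Problem with Inventory Bounds and Ranked Customer Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single-item lot-sizing problem with a bounded warehouse in which customers differ in the cost of being backlogged. Production costs are fixed-charge, holding and backlogging costs are linear, and the $m$ customer classes are ranked by backlogging cost in the same order in all $T$ periods. With one class, storage bounds are known not to increase the running time. We show that several classes change this. The problem can be solved in $O(mT^3)$ time without the bounds, and in $O(mT^2\log(mT))$ time with the bounds if costs are nonspeculative. In general it is NP-hard when $m$ is part of the input, even for a constant warehouse size and stationary backlogging costs. For arbitrary time-varying bounds we give a fully polynomial approximation scheme and an exact algorithm with running time $T^{m/2}(mT)^{O(1)}$. Any reduction of the coefficient $1/2$ would carry over to the $m$-SUM problem.

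**Keywords:** Lot-sizing; Storage capacity; Backlogging; Inventory rationing; Computational complexity

## 1. Introduction

We consider a producer who must meet known demands for one item over $T$ periods and whose warehouse has limited capacity. Demand may be delivered late at a cost. The customers are divided into $m$ classes, ranked from the most to the least expensive to keep waiting. The producer must therefore decide both when to produce and which customers receive the stock that fits in the warehouse.

Without classes or storage bounds, this is the problem of Wagner and Whitin [18], to which Zangwill [20] added backlogging. Faster algorithms were developed in [2, 4, 17], and inventory bounds were introduced by Love [13]. Hwang and Van den Heuvel [8] treat the one-class problem with storage bounds and backlogging. They obtain running times of $O(T^2)$, $O(T\log T)$ and $O(T)$ for concave, fixed-charge and nonspeculative costs, respectively. These match the running times for unlimited storage, and the authors suggest that other extensions of the uncapacitated model may also remain easy under a storage bound.

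In their model, a small warehouse can force demand to wait even though holding stock for it would be cheaper. As all customers are alike, it does not matter who waits. We ask whether the storage bound remains harmless when it does matter.

Rationing among demand classes is a classical subject in stochastic inventory theory (Topkis [15]). We are not aware of a complexity study of the deterministic problem above. The closest deterministic work concerns lost sales with bounded inventory, which is polynomially solvable [9], and demand time windows [11], which amount to classes ranked by deadline. For time windows, Hwang and Jaruphongsa [7] give a polynomial algorithm with speculative costs and unlimited storage. Jaruphongsa et al. [10] give one for a two-echelon model with limited storage and nonspeculative costs.

Storage bounds are known to cause NP-hardness when there are two stocking levels, each with its own setups [3, 14]. Our model has one stocking level. It can be written as a concave-cost flow on a grid, but the polynomial capacitated cases of Ahmed et al. [3] require all sources and sinks to lie in two rows, so they do not settle it even for fixed $m$.

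Our results, all for fixed-charge costs and ranked classes, are the following.

- The problem is polynomial for any number of classes if storage is unlimited (Theorem 1) or costs are nonspeculative (Theorem 2).
- With a constant storage bound and speculative costs, it is NP-hard when $m$ is part of the input. So is lot-sizing with demand time windows. For fixed $m$, the problem is at least as hard as $m$-SUM (Theorem 3).
- With arbitrary storage bounds, it can be solved in $T^{m/2}(mT)^{O(1)}$ time (Theorem 4). For fixed $m$ this is polynomial, and the exponent is within an absolute constant of the meet-in-the-middle exponent $\lceil m/2\rceil$ for $m$-SUM.
- With arbitrary storage bounds and any number of classes, it has a fully polynomial approximation scheme (Theorem 5).

The main structural fact is that the shortages of different classes are nested and end with an empty warehouse. We combine it with the inventory periods of Love [13], the meet-in-the-middle method of Horowitz and Sahni [6], and the standard trimming of dynamic programs (see [16, 19]).

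Section 2 gives the model and its optimality properties. Section 3 treats the two polynomial cases, Section 4 proves hardness, and Section 5 develops the algorithms for the general case. Section 6 concludes.

## 2. Problem Formulation and Optimality Properties

For periods $t=1,\dots,T$ and classes $k=1,\dots,m$ we use the following notation.

- $d^k_t$: demand of class $k$ in $t$.
- $u_t$: bound on the inventory at the end of $t$.
- $K_t$, $p_t$, $h_t$: setup cost, unit production cost and unit holding cost in $t$.
- $b^k_t$: unit backlogging cost of class $k$ in $t$. The classes are *ranked*, that is, $b^1_t\ge b^2_t\ge\dots\ge b^m_t$ for every $t$.
- $x_t$, $y^k_t$: production in $t$ and deliveries to class $k$ in $t$.
- $I_t$, $B^k_t$: inventory and backlog of class $k$ at the end of $t$.

The data are nonnegative integers, except that $u_t=\infty$ in Section 3.1. Running times count arithmetic operations and comparisons. We write $D$ for the total demand and $v_{s,t}=v_s+\dots+v_t$ for any sequence $v$, with empty sums equal to zero. Let $\delta(x)=1$ for $x>0$ and $\delta(0)=0$. The problem is

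$$\text{Min}\ \sum_{t=1}^T\Big(K_t\delta(x_t)+p_tx_t+h_tI_t+\sum_{k=1}^m b^k_tB^k_t\Big)$$

subject to, for all $t$ and $k$,

$$I_t=I_{t-1}+x_t-\sum_{j=1}^m y^j_t,\qquad B^k_t=B^k_{t-1}+d^k_t-y^k_t,\qquad I_t\le u_t,$$

$$I_0=I_T=B^k_0=B^k_T=0,\qquad x_t,\ y^k_t,\ I_t,\ B^k_t\ge0 .$$

For $m=1$ this is the fixed-charge model of [8], with the bound expressed on closing inventory. Costs are *nonspeculative* if $p_t-b^m_t\le p_{t+1}\le p_t+h_t$ for all $t<T$. A period with $x_t>0$ is a *production period*.

We fix one optimal plan for the analysis. Take any optimal plan and forbid production outside its production periods. Over the resulting network flow polytope, minimize lexicographically the variable cost, then

$$\Phi=\sum_{t,k}(m+1-k)B^k_t,$$

and then $\sum_t I_t$. A vertex attaining this minimum is integral and optimal. We call it the *canonical plan*. Part (d) below is the analogue of Love's property [13].

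**Property 1.** The canonical plan satisfies the following.

(a) If $y^k_t>0$, then $B^j_t=0$ for all $j<k$.

(b) If $y^k_t>0$ and $B^k_{t-1}>0$, then $I_{t-1}=0$ and $x_t>0$.

(c) If $y^k_t>0$ and $x_t>0$, then $B^k_t=0$.

(d) If $i<j$ are production periods, then $I_t\in\{0,u_t\}$ for some $t$ with $i\le t<j$.

**Proof.** (a) Suppose $B^j_t>0$, and let $g>t$ be the next period with a delivery to class $j$. Transfer a small delivery from class $k$ to class $j$ in $t$, and the same amount from $j$ to $k$ in $g$. By the ranking the cost does not increase, while $\Phi$ decreases.

(b) If $I_{t-1}>0$, move a small part of $y^k_t$ to period $t-1$. This lowers $I_{t-1}$ and $B^k_{t-1}$, so $\Phi$ decreases at no extra cost. Hence $I_{t-1}=0$, and the delivery in $t$ requires $x_t>0$.

(c) Suppose $B^k_t>0$, and let $g>t$ be the next period with a delivery to class $k$. By (b), $x_g>0$. Adding $\varepsilon$ to $x_t$ and $y^k_t$ and subtracting it from $x_g$ and $y^k_g$ is feasible for small $\varepsilon$ of either sign. By optimality the variable cost is unchanged, but $\varepsilon>0$ decreases $\Phi$.

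(d) Otherwise production can be shifted between $i$ and $j$ in either direction. Neither the variable cost nor $\Phi$ changes, and one direction decreases $\sum_t I_t$. □

A *$k$-shortage* is a maximal interval $[s,g-1]$ of periods $t$ with $B^1_t+\dots+B^k_t>0$. We call $g\le T$ its *recovery period*. Every $k$-shortage with $k<m$ lies inside a $(k+1)$-shortage, and there are no $0$-shortages.

**Property 2.** Let $[s,g-1]$ be a $k$-shortage of the canonical plan. Then

(i) $I_{g-1}=0$ and $x_g>0$;

(ii) class $k$ receives nothing in a period $t\in[s,g-1]$, unless $t=s$ and $x_s=0$;

(iii) classes $k+1,\dots,m$ receive nothing in $[s,g-1]$.

**Proof.** Some backlog is cleared in $g$, so (i) follows from Property 1(b). Part (iii) follows from Property 1(a).

For (ii), let $y^k_t>0$ with $t\in[s,g-1]$. Property 1(a) gives $B^j_t=0$ for $j<k$. Hence $B^k_t>0$, and Property 1(c) gives $x_t=0$. If $t>s$, some class $j\le k$ has $B^j_{t-1}>0$. This class receives a delivery in $t$, by assumption if $j=k$ and because $B^j_t=0$ otherwise. Property 1(b) then gives $x_t>0$, a contradiction. □

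Thus, in a $k$-shortage $[s,g-1]$, the late units of class $k$ are $w=B^k_s\le d^k_s$ units due in $s$ and all units due in $s+1,\dots,g-1$. They are produced and delivered in $g$. Outside its shortages, class $k$ is served on time. Define

$$r^k(t,g)=p_g+b^k_{t,g-1},\qquad W^k(s,g,w)=w\,r^k(s,g)+\sum_{t=s+1}^{g-1}d^k_t\,r^k(t,g).$$

These are the variable costs of one late unit and of all late class-$k$ units in the shortage, respectively.

## 3. Two Polynomial Cases

In this section we add dummy periods $0$ and $T+1$ without demand. We set $K_0=0$ and $p_0=p_{T+1}=\infty$, and use the convention $0\cdot\infty=0$.

### 3.1 An $O(mT^3)$ Algorithm for Unlimited Storage

Let $u_t=\infty$ for all $t$. Inventory cannot rise without production, so Property 1(d) implies that every production period starts with an empty warehouse.

Let $S_k$ be the set of production periods that lie in no $k$-shortage. Then $S_1\supseteq\dots\supseteq S_m$. Consider a unit of class $k$ due in $t$. If it is late, it is produced in the first member of $S_k$ after $t$.

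If the unit is on time, it is produced in the last production period $i\le t$, and we claim that $i\in S_k$. Otherwise $i$ lies in a $k$-shortage $[s,g-1]$. Since $g$ is a production period, we have $g>t$. Property 2(ii) now forces $s=i=t$ and $x_i=0$, a contradiction.

Hence, between consecutive members $i<j$ of $S_k\cup\{0,T+1\}$, class $k$ costs at least

$$c^k(i,j)=\sum_{t=i}^{j-1}d^k_t\min\{p_i+h_{i,t-1},\ r^k(t,j)\}.$$

Conversely, for any nested sets $S_1\supseteq\dots\supseteq S_m$, these costs, when finite, are attained by a feasible plan with setups in $S_1$.

It remains to optimize over nested sets, which we do in the manner of Love [12]. Let $V_k(i,j)$ be the least cost of classes $1,\dots,k$ in periods $i,\dots,j-1$ when $i$ and $j$ are available to all these classes. Only setups strictly between $i$ and $j$ are counted. Either $S_k$ has no member strictly between them, or it has such a member $g$. Thus $V_0=0$ and

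$$V_k(i,j)=\min\Big\{V_{k-1}(i,j)+c^k(i,j),\ \min_{i<g<j}\{V_k(i,g)+K_g+V_k(g,j)\}\Big\}.$$

The optimum is $V_m(0,T+1)$. There are $O(mT^2)$ entries, and each takes $O(T)$ time.

**Theorem 1:** With fixed-charge costs and unlimited storage, the lot-sizing problem with $m$ ranked classes can be solved in $O(mT^3)$ time.

### 3.2 An $O(mT^2\log(mT))$ Algorithm for Nonspeculative Costs

**Property 3.** Under nonspeculative costs, every production period $t$ of the canonical plan has $I_{t-1}=0$ and $B^k_t=0$ for all $k$.

**Proof.** If $I_{t-1}>0$, move a small amount of production from the preceding production period to $t$. The cost does not increase, $\Phi$ is unchanged, and total inventory decreases.

If $B^k_t>0$, the next delivery to class $k$ occurs in a production period $g$, by Property 1(b). Move a small amount of both production and class-$k$ delivery from $g$ to $t$. Since $p_t\le p_g+b^k_{t,g-1}$, the cost does not increase, and $\Phi$ decreases. □

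The optimum is therefore the length of a shortest path from $0$ to $T+1$, where arc $(i,j)$ has length $K_i+c(i,j)$. Here $c(i,j)$ is the least cost of supplying each unit due in $i,\dots,j-1$ either on time from $i$ or late from $j$. The storage constraint is that, for $i\le t<j$, at most $u_t$ of the on-time units are due after $t$. Arcs with $i=0$ or $j=T+1$ involve no choice, and each is checked and evaluated in $O(mT)$ time.

*Computing $c(i,j)$.* Fix $j\le T$. Give a unit of class $k$ due in $t$ the value $v=r^k(t,j)-h_{1,t-1}$. Supplying it from $i$ instead of $j$ saves $v-\pi_i$, where $\pi_i=p_i-h_{1,i-1}$. Starting with an empty heap, perform the following for $i=j-1,\dots,1$.

*Step 1.* Discard the least valuable units until at most $u_i$ remain.

*Step 2.* Insert the $m$ demands of period $i$.

*Step 3.* Discard all units with $v\le\pi_i$.

First ignore Step 3. A feasible on-time selection for $i$ consists of at most $u_i$ units that form a feasible selection for $i+1$, together with any units due in $i$. By induction, after Step 2 no feasible selection is larger than the heap, and the $q$ most valuable units in the heap form a most valuable feasible selection of size $q$. The units with $v>\pi_i$ therefore maximize the saving. Under nonspeculative costs $\pi_i$ does not fall as $i$ decreases, so the units removed in Step 3 are never needed again.

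Running sums give each $c(i,j)$. Each demand is one heap entry, and at most one entry per period is discarded partially. Hence each $j$ takes $O(mT\log(mT))$ time.

**Theorem 2:** With nonspeculative fixed-charge costs and arbitrary inventory bounds, the lot-sizing problem with $m$ ranked classes can be solved in $O(mT^2\log(mT))$ time.

## 4. Hardness under Speculative Costs

An instance of *$m$-SUM* consists of a target $U\ge0$ and $m$ lists of integers $0\le a_{k,1}<\dots<a_{k,N}$. It asks whether one number can be chosen from each list so that the sum is $U$. We construct a lot-sizing instance in which choosing $a_{k,j}$ means giving that much warehouse space to class $k$.

*Periods and demands.* Put $L=2mN$, $H=m^2L+N+2$ and $T=H+m^2L+N$. Class $k$ has the *demand periods* and *supply periods*

$$\tau(k,j)=H-k^2L-N-1+j\quad(1\le j\le N+1),\qquad g(k,j)=H+k^2L+j\quad(1\le j\le N).$$

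All these periods are distinct and lie in $[2,T]$, and every demand period precedes every supply period. Put $a_{k,0}=0$ and $a_{k,N+1}=2a_{k,N}+1$. Class $k$ demands $a_{k,j}-a_{k,j-1}$ units in $\tau(k,j)$, and there is no other demand. The storage bound is $u_t=U$ for all $t$.

*Holding and backlogging costs.* Let $\lambda=4\cdot m!$. We treat two variants together.

- Variant A: $h_t=0$ and $b^k_t=\lambda/k$.
- Variant B: $h_t=4$, with $b^k_t=0$ for $t<g(k,N)$ and $b^k_t=4T$ otherwise.

Both are ranked. In the demand periods, $b^k_t+h_t$ equals a constant $\gamma_k\ge4$. Write $\beta^k(t,g)=b^k_{t,g-1}+h_{t,g-1}$.

**Lemma 1.** If $l\ne k$, $t$ is a demand period of class $l$, and $g$ is a supply period of class $k$, then $\beta^l(t,g)\ge\beta^k(\tau(k,1),g)$.

**Proof.** In Variant A we use $(k^2+l^2)/l=2k+(k-l)^2/l\ge2k+1/m$ to obtain

$$\beta^l(t,g)\ge\frac{\lambda}{l}(k^2+l^2)L\ge\lambda(2kL+2N)\ge\frac{\lambda}{k}(2k^2L+2N)\ge\beta^k(\tau(k,1),g).$$

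In Variant B the right-hand side equals $4(g-\tau(k,1))<4T$. If $l>k$, the claim follows from $t<\tau(k,1)$. If $l<k$, then $g(l,N)\in[t,g-1]$, so the left-hand side is at least $4T$. □

*Production costs.* Let $K_1=0$ and $p_1=\lambda T$. For $g=g(k,j)$ put

$$p_g=p_1+h_{1,\tau(k,j)-1}-b^k_{\tau(k,j),g-1}+2\ \ge 0.$$

Define the *excess* of a unit due in $t$ as its variable cost minus $p_1+h_{1,t-1}$. A unit produced in period 1 has excess at least zero, with equality if it is delivered on time. A unit of class $l$ produced in $g=g(k,j)$ has excess at least

$$2+\beta^l(t,g)-\beta^k(\tau(k,j),g),\tag{1}$$

with equality if it is delivered in $g$. By Lemma 1, (1) is at least 2 when $l\ne k$. When $l=k$ and $t=\tau(k,i)$, it equals $2+\gamma_k(j-i)$. This is at least 2 for $i\le j$ and at most $-2$ for $i>j$.

Supplying all class-$k$ units due after $\tau(k,j)$ from $g(k,j)$ thus saves

$$\sigma_{k,j}=\sum_{i=j+1}^{N+1}(a_{k,i}-a_{k,i-1})\big(\gamma_k(i-j)-2\big)\ \ge\ 2(a_{k,N}+1).$$

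Set $K_{g(k,j)}=\sigma_{k,j}-a_{k,j}-1\ge0$. Finally, let $Z=\sum_{k,t}d^k_t(p_1+h_{1,t-1})$, and give all remaining periods $K_t=Z+1$ and $p_t=0$.

**Lemma 2.** There is a plan of cost at most $Z-U-m$ if and only if the $m$-SUM instance has a solution.

**Proof.** Suppose $\sum_k a_{k,j_k}=U$. Produce $U$ units in period 1 and use them to serve each class $k$ on time through $\tau(k,j_k)$. Produce and deliver the remaining units of class $k$ in $g(k,j_k)$. The cost is

$$Z+\sum_k(K_{g(k,j_k)}-\sigma_{k,j_k})=Z-U-m.$$

Conversely, a plan of at most this cost produces only in period 1 and in supply periods. Decompose its flow into paths, so that each unit has a production period. Let $O$ be the set of classes that have production in one of their own supply periods. For $k\in O$, let $g(k,j_k)$ be the first such period, and put $a=\sum_{k\in O}a_{k,j_k}$. By (1):

- the units of a class $k\in O$ due after $\tau(k,j_k)$ have total excess at least $-\sigma_{k,j_k}$;
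- each of the other $a$ units of the classes in $O$ has excess at least 2 unless it is produced in period 1;
- the units of classes outside $O$ have nonnegative excess.

Period 1 has no demand, so at most $U$ units are produced there. The cost is therefore at least

$$Z-a-|O|+2\max\{a-U,0\}=Z-U-|O|+|a-U|.$$

This forces $|O|=m$ and $a=U$. □

The instance has $T=O(m^3N)$ periods, and its numbers have polynomial length. Lists of the form $\{0,a_k\}$ give a polynomial reduction from Subset Sum. For fixed $m$ we have $T=O(N)$, and sorting and suffix sums build the instance in $O(N\log N)$ time.

Now replace the backlogging costs of Variant B by the requirement that class $k$ be served by period $g(k,N)$. This is the model with demand time windows [11], with a storage bound added. A plan that meets the deadlines has the same cost as before, and the plan constructed in Lemma 2 meets them. Hence the lemma holds for this model too.

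**Theorem 3:** Consider fixed-charge costs and a constant inventory bound.

(a) The problem with ranked classes is NP-hard when $m$ is part of the input, even with zero holding costs and stationary backlogging costs.

(b) For fixed $m$ and $\alpha>1$, an $O(T^\alpha)$ algorithm for the instances in (a) with $m$ classes yields an $O(N^\alpha)$ algorithm for $m$-SUM.

(c) Lot-sizing with demand time windows is NP-hard, even with a stationary holding cost.

Meet-in-the-middle solves $m$-SUM in time $N^{\lceil m/2\rceil}$ up to a logarithmic factor. See [1] for the conjecture that this exponent is optimal. Theorem 3 does not depend on that conjecture.

## 5. General Fixed-charge Costs

We first give a recursion with one stock variable. We then derive from it an exact algorithm and an approximation scheme.

### 5.1 A Dynamic Programming Recursion

Let $1\le t\le f\le T+1$ and $0\le k\le m$. A *$(t,k,f)$-plan* handles the demand of classes $1,\dots,k$ in periods $t,\dots,f-1$. It starts without backlog, respects the storage bounds and ends with an empty warehouse. Backlog remaining at the end is charged $p_f$ per unit without a setup, and none may remain if $f=T+1$. A plan may pay for a setup that it does not use.

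We use three kinds of *states* for such plans.

- $F(t,k,f,z)$: the opening stock is $z$.
- $C(t,k,f)$: the opening stock is zero, and the setup in $t$ is paid in any case.
- $G(t,k,f,z)$: production in $t$ is finished, and $z$ units are available for classes $1,\dots,k$.

The terminal values are $F(f,k,f,0)=C(f,k,f)=0$ and $F(f,k,f,z)=\infty$ for $z>0$. States with negative stock have value $\infty$. For $t<f$, a *production step* gives

$$F(t,k,f,z)=\min_{x\ge0}\{K_t\delta(x)+p_tx+G(t,k,f,z+x)\},\tag{2}$$

$$C(t,k,f)=\min_{x\ge0}\{K_t+p_tx+G(t,k,f,x)\}.\tag{3}$$

The value $G(t,k,f,z)$ is the minimum over two further kinds of steps. An *advance step* serves classes $1,\dots,k$ on time in $t$. It has value

$$h_tI+F(t+1,k,f,I),\qquad\text{where } I=z-\sum_{j\le k}d^j_t\ \text{ must lie in }[0,u_t].\tag{4}$$

A *suspension step*, available for $k\ge1$, stops deliveries to class $k$ until a period $g$. It has value

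$$W^k(t,g,w)+C(g,k,f)+G(t,k-1,g,z-d^k_t+w),\tag{5}$$

where $t<g\le\min\{f,T\}$ and $0\le w\le d^k_t$.

An *expansion* of a state chooses a step for that state and, recursively, for each state on the right-hand side. Its cost is the sum of the chosen terms.

**Lemma 3.** Every expansion of finite cost describes a plan of the corresponding kind with that cost. Moreover, $F(1,m,T+1,0)$ has an integral expansion whose cost is the optimum.

**Proof.** The first claim follows by induction, and only (5) needs comment. Concatenate the $(t,k-1,g)$-plan and the $(g,k,f)$-plan, and deliver $d^k_t-w$ units to class $k$ in $t$. If $g<f$, produce and deliver in $g$ all backlog charged to $g$. The setup is paid in $C(g,k,f)$, and no closing inventory changes. If $g=f$, this backlog remains as terminal backlog.

For the second claim, take the canonical plan and let $x'_t$ be $x_t$ minus the late deliveries in $t$. By Property 1(b), $x'_t\ge0$. The inventory $I_t$ equals $I_{t-1}+x'_t$ minus the on-time deliveries in $t$. The cost of the plan is

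$$\sum_t\big(K_t\delta(x_t)+p_tx'_t+h_tI_t\big)+\sum_k\ \sum_{k\text{-shortages }[s,g-1]}W^k(s,g,B^k_s).\tag{6}$$

Expand $F(1,m,T+1,0)$ as follows. In a production step choose $x'_t$. At $G(t,k,f,z)$, suspend with $w=B^k_t$ if a $k$-shortage $[t,g-1]$ starts in $t$, and advance otherwise. Each step preserves two conditions on the indices $(t,k,f)$:

1. Either $k=m$ and $f=T+1$, or there is a $(k+1)$-shortage $[s,f-1]$ with $s\le t$. In the latter case $s<t$ at $F$- and $C$-states.
2. Periods $t-1$ and $t$ do not lie in a common $k$-shortage.

By condition 1 and the nesting of shortages, every suspension has $g\le f$. By condition 2, classes $1,\dots,k$ are on time whenever we advance. By condition 1 and Property 2(ii)–(iii), when period $t$ is entered at a nonterminal $F$- or $C$-state, no class $j>k$ receives anything in $t$.

The steps in period $t$ therefore subtract exactly its on-time deliveries. By Property 2(i) and $I_T=0$, the true opening stock is zero at every $C$-state and every terminal state. Hence the quantity $I$ in (4) is always the true inventory $I_t$, and the expansion is valid.

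Each period is entered once, each shortage is charged at most once, and (3) is used only in production periods. The cost is thus at most (6). By the first claim it cannot be less. □

We call the expansion just constructed *canonical*. Restricting (2)–(5) to integers in $[0,D]$ already gives a pseudo-polynomial algorithm, so the NP-hardness in Theorem 3(a) is weak.

### 5.2 A $T^{m/2}(mT)^{O(1)}$ Algorithm

An *anchor* is a $C$-state, or a state $F(t,k,f,z)$ with $z\in\{0,u_{t-1}\}$, where $u_0=0$. There are $O(mT^2)$ anchors. We compute a number $E(a)$ for each anchor $a$, in decreasing order of its first index. Terminal anchors keep their terminal values.

The idea is to split the steps between two anchors at a $G$-state with at most $\mu=\lceil m/2\rceil$ suspensions on either side. We enumerate the recovery periods on the two sides separately. The starting periods of the shortages need not be enumerated, because a linear program can choose the deliveries.

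Let $a$ be a nonterminal anchor with indices $(t_0,k_0,f_0)$. A *junction* for $a$ is a triple $(t_1,k_1,f_1)$ with $t_0\le t_1<f_1\le f_0$ and $\max\{0,k_0-\mu\}\le k_1\le k_0$.

*Heads.* A *head* from $a$ to the junction consists of

- periods $f_1=g_{k_1+1}\le\dots\le g_{k_0+1}=f_0$, with $g_j\le T$ for $k_1<j\le k_0$;
- at most one period $i\in[t_0,t_1]$ in which production is allowed, where $i=t_0$ is required if $a$ is a $C$-state.

Its cost $\varphi(z)$ is the value of the following linear program, or $\infty$ if the program is infeasible. The variables are $x_i\in[0,D]$ and the on-time deliveries $q^j_t\in[0,d^j_t]$ for $k_1<j\le k_0$ and $t_0\le t\le t_1$. We start with the stock of $a$. In periods $t_0,\dots,t_1-1$, classes $1,\dots,k_1$ are served on time and $0\le I_t\le u_t$. In period $t_1$, exactly $z\ge0$ units must remain after production and the deliveries $q^j_{t_1}$. With $q^j_t=0$ for $t>t_1$, the objective is

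$$K_i+p_ix_i+\sum_{t=t_0}^{t_1-1}h_tI_t+\sum_{j=k_1+1}^{k_0}\Big(\sum_{t=t_0}^{g_j-1}(d^j_t-q^j_t)\,r^j(t,g_j)+E\big(C(g_j,j,g_{j+1})\big)\Big).\tag{7}$$

The first two terms are omitted if no period $i$ is chosen.

*Tails.* A *tail* from the junction consists of

- an anchor $a'=F(t_2,k_2,f_2,z_2)$ with $t_1<t_2$ and $0\le k_1-k_2\le\mu$;
- periods $f_2=g_{k_2+1}\le\dots\le g_{k_1+1}=f_1$, with $g_j\le T$ for $k_2<j\le k_1$;
- at most one period $i\in[t_1+1,t_2-1]$ in which production is allowed.

Its cost $\psi(z)$ is defined similarly. We start with $z$ units available in $t_1$. In periods $t_1,\dots,t_2-1$, classes $1,\dots,k_2$ are served on time, the deliveries $q^j_t\in[0,d^j_t]$ for $k_2<j\le k_1$ are variables, and $0\le I_t\le u_t$. We require $x_i\in[0,D]$ and $I_{t_2-1}=z_2$. With $q^j_t=0$ for $t\ge t_2$, the objective is

$$K_i+p_ix_i+\sum_{t=t_1}^{t_2-1}h_tI_t+\sum_{j=k_2+1}^{k_1}\Big(\sum_{t=t_1}^{g_j-1}(d^j_t-q^j_t)\,r^j(t,g_j)+E\big(C(g_j,j,g_{j+1})\big)\Big)+E(a').\tag{8}$$

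Every anchor in (7) and (8) has first index greater than $t_0$. We may therefore define

$$E(a)=\min_{\text{junctions}}\ \min_{z\ge0}\Big\{\min_{\text{heads}}\varphi(z)+\min_{\text{tails}}\psi(z)\Big\}.\tag{9}$$

**Lemma 4.** The value $E(F(1,m,T+1,0))$ is the optimal cost.

**Proof.** We first show by induction that each finite $E(a)$ is the cost of a plan of the kind prescribed by $a$. The two linear programs cover periods $t_0,\dots,t_2-1$, and the plan for $a'$ covers $t_2,\dots,f_2-1$. The plans for $C(g_j,j,g_{j+1})$, $j=k_2+1,\dots,k_0$, then cover $f_2,\dots,f_0-1$ consecutively. Each of these starts and ends with an empty warehouse.

Classes $1,\dots,k_2$ are handled throughout. For $j>k_2$, the demand of class $j$ before $g_j$ is served on time or charged to $g_j$. Its later demand is handled by the $C$-plans of index at least $j$. Backlog charged to a period $g<f_0$ is produced and delivered there. The setup is paid by the $C$-plan whose index $j$ is largest subject to $g_j=g$. This gives the required plan.

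Next we show, again by induction, that if $a$ occurs in the canonical expansion, then $E(a)$ is at most the cost of its expansion there. Starting from a nonterminal $a$, follow the expansion, taking the $G$-term at every suspension, until the next anchor $a'$ is reached. Such an anchor exists because terminal states are anchors.

Let $t_2$ be the first index of $a'$. The inventories $I_{t_0},\dots,I_{t_2-2}$ lie strictly between their bounds. By Property 1(d), at most one of $t_0,\dots,t_2-1$ is a production period. If $a$ is a $C$-state, that period is $t_0$.

There are at most $m$ suspensions between $a$ and $a'$, so some $G$-state has at most $\mu$ of them on either side. Take its indices as the junction. The recovery periods and the production period define a head and a tail. The canonical quantities are feasible in their linear programs with a common $z$, and they reproduce the costs of the steps between $a$ and $a'$. The induction hypothesis bounds the $E$-terms in (7) and (8). Lemma 3 completes the proof. □

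*Computing (9).* Each function $\varphi$ is convex and piecewise linear with $O(mT)$ pieces, on a closed interval that may be empty or a single point. To construct it, scan its periods forward and maintain the least cost as a function of the current stock. Four operations occur:

- a fixed delivery translates the function;
- a holding cost adds a linear function;
- a stock constraint restricts the domain;
- a bounded variable with linear cost inserts one piece in order of slope (an infimal convolution).

There are $O(mT)$ operations, so the construction takes $O(m^2T^2)$ time. The same holds for $\psi$, scanning backward from $z_2$.

For a given anchor and junction, the graphs of all heads and tails thus consist of $n\le T^\mu(mT)^{O(1)}$ closed segments. The sum of two linear functions on the intersection of two closed intervals is minimized at an endpoint of one of the intervals. It therefore suffices to evaluate the lower envelope of the heads and that of the tails at all segment endpoints. The lower envelope of $n$ segments can be computed in $O(n\log n)$ time [5]. The evaluations, including segments that are single points, take the same time by sorting.

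There are $O(m^2T^4)$ pairs of an anchor and a junction. An optimal plan is recovered from the stored minimizers.

**Theorem 4:** With fixed-charge costs and arbitrary inventory bounds, the lot-sizing problem with $m$ ranked classes can be solved in $T^{m/2}(mT)^{O(1)}$ time, where the constant in the exponent does not depend on $m$.

### 5.3 A Fully Polynomial Approximation Scheme

Let $0<\varepsilon\le1$ and $\rho=1+\varepsilon/(4T+2m+2)$. Let $\Gamma$ consist of $0$ and the numbers $\lfloor\rho^i\rfloor$, $i=0,1,\dots$, up to the first one that is at least $D$. For every integer $x\in[0,D]$ there is an $\hat x\in\Gamma$ with $x\le\hat x\le\rho x$.

For each triple $(t,k,f)$ we keep lists of *labels* for $F$, $C$ and $G$. A label $(z,c)$ records an expansion of cost $c$ of the state with stock $z$. Terminal lists contain only $(0,0)$. The other lists are built by decreasing $t$ and, for equal $t$, by increasing $k$, using the following rules.

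- *Advance.* A label $(z,c)$ of $F(t+1,k,f)$ with $z\le u_t$ gives the label $(z+\sum_{j\le k}d^j_t,\ c+h_tz)$ of $G(t,k,f)$.
- *Suspension.* Take $g$ as in (5), a label $(z,c)$ of $G(t,k-1,g)$, the label $(0,c')$ of $C(g,k,f)$, and $\hat w\in\Gamma$. With $w=\min\{\hat w,d^k_t\}$, they give the label $(z+d^k_t-w,\ c+c'+W^k(t,g,w))$ of $G(t,k,f)$.
- *Production.* A label $(z,c)$ of $G(t,k,f)$ gives the label $(0,\ c+K_t+p_tz)$ of $C(t,k,f)$. For each $\hat x\in\Gamma$, with $x=\min\{\hat x,z\}$, it also gives the label $(z-x,\ c+K_t\delta(x)+p_tx)$ of $F(t,k,f)$.

Each list is trimmed before it is used. A $C$-list keeps its cheapest label. An $F$- or $G$-list keeps one label of least stock in each of the cost ranges $\{0\}$ and $[\rho^i,\rho^{i+1})$, $i\ge0$.

**Lemma 5.** Suppose a state in the canonical expansion has stock $z$, and its expansion has cost $c$ and height $n$. Then its trimmed list has a label $(\tilde z,\tilde c)$ with $\tilde z\le z$ and $\tilde c\le\rho^{n+1}c$.

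**Proof.** This is clear for $n=0$. For $n\ge1$, apply the rule corresponding to the canonical step to the labels supplied by induction.

In (3) and (4), a smaller stock remains feasible and costs no more. In (2), round the canonical quantity $x$ up to $\hat x\le\rho x$. The $G$-label has stock at most $z+x$, so the new label has stock at most $z$. In (5), round the canonical $w$ up to $\hat w\le\rho w$. At least $w$ units are then backlogged, so again the new stock is at most $z$.

In both rounded cases the cost of the step grows by a factor of at most $\rho$. The new label therefore costs at most $\rho^nc$. Trimming does not increase its stock and loses at most one further factor $\rho$. □

Along any branch of an expansion, at most $T$ steps are production steps, at most $T$ increase $t$, and at most $m$ decrease $k$. The height is thus at most $2T+m$. By Lemma 5, the list of $F(1,m,T+1)$ has a label with zero stock whose cost is within a factor

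$$\rho^{2T+m+1}\le e^{\varepsilon/2}\le1+\varepsilon$$

of the optimum. By Lemma 3 this label describes a feasible plan.

All stocks and costs in the labels are integers bounded by

$$M=2+D+\sum_tK_t+D\sum_t(p_t+h_t+b^1_t).$$

Hence $\Gamma$ and every trimmed list have size $\Lambda=O((m+T)\varepsilon^{-1}\log M)$. There are $O(mT^2)$ triples and $O(T)$ choices of $g$, so $O(mT^3\Lambda^2)$ labels are generated in total.

**Theorem 5:** With fixed-charge costs, arbitrary inventory bounds and any number of ranked classes, a feasible plan of cost at most $1+\varepsilon$ times the optimum can be found in time polynomial in the input length and $1/\varepsilon$.

## 6. Conclusion

Under fixed-charge costs, any two of storage bounds, ranked customer classes and speculative motives can be handled in polynomial time. All three together give an NP-hard problem. The observation of [8] that storage bounds add no difficulty therefore depends on the customers being alike.

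The difficulty that arises is that of a knapsack problem. It admits a fully polynomial approximation scheme and a meet-in-the-middle algorithm. By Theorem 3(b), lowering the coefficient $1/2$ in the exponent of that algorithm would do the same for $m$-SUM.

We have not optimized the additive constant in the exponent, and for one class the algorithms of [8] are much faster. An algorithm of low degree for two classes would be of practical interest. Our arguments also use linear variable costs and a common ranking of the classes. They do not cover general concave costs or rankings that change over time.

## References

[1] A. Abboud and K. Lewi, Exact weight subgraphs and the k-sum conjecture, in: Proc. 40th International Colloquium on Automata, Languages and Programming, 2013, pp. 1–12.

[2] A. Aggarwal and J.K. Park, Improved algorithms for economic lot size problems. Operations Research 41 (1993), 549–571.

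[3] S. Ahmed, Q. He, S. Li and G.L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. SIAM Journal on Optimization 26 (2016), 2059–2079.

[4] A. Federgruen and M. Tzur, A simple forward algorithm to solve general dynamic lot sizing models with n periods in O(n log n) or O(n) time. Management Science 37 (1991), 909–925.

[5] J. Hershberger, Finding the upper envelope of n line segments in O(n log n) time. Information Processing Letters 33 (1989), 169–174.

[6] E. Horowitz and S. Sahni, Computing partitions with applications to the knapsack problem. Journal of the ACM 21 (1974), 277–292.

[7] H.-C. Hwang and W. Jaruphongsa, Dynamic lot-sizing model with demand time windows and speculative cost structure. Operations Research Letters 34 (2006), 251–256.

[8] H.-C. Hwang and W. van den Heuvel, Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. Econometric Institute Report EI2010-17, 2010. A revised version appeared in Naval Research Logistics 59 (2012), 244–253.

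[9] H.-C. Hwang, W. van den Heuvel and A.P.M. Wagelmans, The economic lot-sizing problem with lost sales and bounded inventory. IIE Transactions 45 (2013), 912–924.

[10] W. Jaruphongsa, S. Çetinkaya and C.-Y. Lee, Warehouse space capacity and delivery time window considerations in dynamic lot-sizing for a simple supply chain. International Journal of Production Economics 92 (2004), 169–180.

[11] C.-Y. Lee, S. Çetinkaya and A.P.M. Wagelmans, A dynamic lot-sizing model with demand time windows. Management Science 47 (2001), 1384–1395.

[12] S.F. Love, A facilities in series inventory model with nested schedules. Management Science 18 (1972), 327–338.

[13] S.F. Love, Bounded production and inventory models with piecewise concave costs. Management Science 20 (1973), 313–318.

[14] S.-L. Phouratsamay, S. Kedad-Sidhoum and F. Pascual, Two-level lot-sizing with inventory bounds. Discrete Optimization 30 (2018), 1–19.

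[15] D.M. Topkis, Optimal ordering and rationing policies in a nonstationary dynamic inventory model with n demand classes. Management Science 15 (1968), 160–176.

[16] C.P.M. van Hoesel and A.P.M. Wagelmans, Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. Mathematics of Operations Research 26 (2001), 339–357.

[17] A.P.M. Wagelmans, S. van Hoesel and A. Kolen, Economic lot sizing: an O(n log n) algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40 (1992), S145–S156.

[18] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model. Management Science 5 (1958), 89–96.

[19] G.J. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? INFORMS Journal on Computing 12 (2000), 57–74.

[20] W.I. Zangwill, A deterministic multi-period production scheduling model with backlogging. Management Science 13 (1966), 105–119.
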